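# Semi-Asynchronous Federated Learning without an Error Floor under Sample-Dependent Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive semi-asynchronous federated learning (ASAFL) updates the global model with one cached gradient per client. Its convergence bound has a floor that no learning rate removes. The sharper bounds known for related methods treat the upload schedule as independent of the sampled data. This work allows any causal schedule, which may depend on every mini-batch drawn so far. We show that the original cache can then be biased, and we replace it by a cache whose weights are fixed before the gradients are computed. For $N$ clients with $\beta$-smooth losses, upload variance $\sigma^2$, initial error $\Delta$, mean staleness $A$ and time-averaged largest staleness $D$, the better of two forms of the method reaches an expected squared gradient norm $\varepsilon$ in**

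$$\mathcal O\Big(\frac{\beta\Delta}{\varepsilon}\Big[A+\min\Big\{D,\frac{A\sigma}{\sqrt\varepsilon}\Big\}+\frac{A\sigma^2}{N\varepsilon}\Big]\Big)$$

**rounds. No uniform bound on gradients, data heterogeneity or individual delays is needed. For $2\le A\le D$ and small $\varepsilon$, we prove a matching lower bound for zero-respecting algorithms, including those with local steps. Sample dependence thus costs a factor of up to order $\sqrt N$. Under the Polyak–Łojasiewicz condition or strong convexity, we also obtain vanishing error with linear speedup in the leading term.**

***Index Terms*—Data heterogeneity, federated learning, lower bound, sample-dependent scheduling, semi-asynchronous update**

## I. Introduction

In semi-asynchronous federated learning (FL), an edge server updates the model once some of its clients have reported, so that stragglers do not block training. The ASAFL framework of Chen, Yi, Shin and Nallanathan [1] varies the number of reports per round and represents each absent client by its last gradient. Its main result, [1, Theorem 1], leaves three issues open. 1) *Error floor*: As the horizon grows and the learning rate vanishes, the bound retains the term $(3\varsigma^2/4+3\Gamma)/\mu$, where $\varsigma^2$, $\Gamma$ and $\mu$ measure noise, heterogeneity and curvature. 2) *Staleness*: The bound grows with the squared staleness and involves a uniform gradient bound. 3) *Sample-dependent scheduling*: Wireless schedulers may rank clients by gradient norm [2], the synchronous degree may be learned during training [3], and hard samples may take longer to process. The lifetime of a cached gradient is then correlated with its noise.

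Later and related studies address the first two issues for schedules that do not react to the samples. Among cache-based methods, MIFA [4] has an optimal leading term proportional to the mean staleness for strongly convex losses. Its non-convex analysis needs bounded noise, bounded dissimilarity and Lipschitz Hessians. DuDe-ASGD [5] removes these conditions but depends on the maximum delay. Malenia SGD [6], [7] and Ringleader ASGD [8] need time of order $\frac{\beta\Delta}{\varepsilon}(\tau_{\max}+\tau_{\rm avg}\frac{\sigma^2}{N\varepsilon})$ for fixed client speeds, and they extend to time-varying speeds. This order is optimal when only the global loss is smooth [6]. The methods in [9], [10] weight updates by participation gaps or computation times and assume bounded dissimilarity.

Less is known about the third issue. The bias caused by output-dependent run times is classical in parallel simulation [11]. Dahan et al. [12] use momentum to handle data-dependent delays in asynchronous stochastic gradient descent (SGD) on a common objective. Su et al. [13] let an adaptive adversary silence heterogeneous clients, which leaves a residual error. To our knowledge, the optimal complexity with heterogeneous clients and sample-dependent delays has not been determined. Table I summarizes the comparison.

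**TABLE I. Scope of the convergence guarantees (✓: covered, ✗: not covered)**

| Works | Vanishing error | Arbitrary heterogeneity | Sample-dependent schedule |
|---|---|---|---|
| [1] | ✗ | ✗ | ✗ |
| [4] | ✓ | strongly convex case | ✗ |
| [5]–[8] | ✓ | ✓ | ✗ |
| [9], [10] | ✓ | ✗ | ✗ |
| [12] | ✓ | ✗ | ✓ |
| [13] | ✗ | ✗ | ✓ |
| This work | ✓ | ✓ | ✓ |

For smooth local losses and bounded gradient variance, our contributions are as follows.

- We propose pre-weighted ASAFL (P-ASAFL). It keeps the communication pattern of [1] and changes the cache, the step size and the local computation. We also show that the original algorithm has a true error floor under a causal schedule.
- We prove floor-free bounds under causal schedules for non-convex, Polyak–Łojasiewicz (PL) and strongly convex global losses. The schedule enters only through first moments of the staleness.
- We prove a lower bound for zero-respecting algorithms that matches the non-convex bound up to an absolute constant. It contains a term of order $\varepsilon^{-3/2}$, capped by the largest staleness, that is absent for sample-independent schedules.

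Section II describes the model and the algorithm. Section III gives the convergence bounds, Section IV treats round complexity and optimality, and Section V concludes. The Appendix contains the proofs.

## II. System Model and Learning Mechanism

A server and $N$ clients minimize $\mathcal L=\frac1N\sum_{n=1}^N\mathcal L_n$ over $\mathbb R^d$, where $\mathcal L^*=\inf\mathcal L>-\infty$. The symbols $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

### A. Schedule and Staleness Model

All clients start from $\mathbf x_0$. In round $t$, a possibly empty set $S_t$ of clients uploads. The server computes $\mathbf x_{t+1}$ and returns it to these clients. Thus $|S_t|$ is the synchronous degree of [1].

We call one local computation a *task*. Task $j\ge0$ of client $n$ starts in round $t_{n,j}$, where $t_{n,0}=0$, and is uploaded in round $t_{n,j+1}-1$. As in [1], it processes $I$ mini-batches. In P-ASAFL, all of them are evaluated at the received model $\mathbf x_{t_{n,j}}$, and the client uploads the average stochastic gradient $\mathbf g_{n,j}$.

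For $t_{n,j}\le t<t_{n,j+1}$, the staleness is $\tau_{n,t}=t-t_{n,j}+1$. This is the quantity that appears squared in [1, Theorem 1]. We use the averages

$$\bar\tau_T=\frac1{NT}\sum_{t<T}\sum_{n}\tau_{n,t},\qquad \hat\tau_T=\frac1T\sum_{t<T}\max_n\tau_{n,t}.\tag{1}$$

### B. Pre-Weighted ASAFL

The server keeps a *clock* $s_t$, the sum of its past step sizes, with $s_0=0$. Let $u_{n,j}=s_{t_{n,j}}$ and $u_{n,-1}=0$. The *stamp* $\rho_{n,t}$ is the value $u_{n,j}$ of the latest task that client $n$ has uploaded by round $t$, or $0$ if there is none.

The parameters are a forgetting rate $\alpha>0$, a resolution $\theta\in(0,1]$ and a clock budget $\Lambda>0$. With $\mu\ge0$ from Assumption 1 below, define

$$v(s)=\alpha^{-1}\min\{1,\theta e^{\mu(\Lambda-s)/4}\}.\tag{2}$$

**Algorithm 1 (P-ASAFL, basic form).** Set $\gamma=\mu$ and choose initial caches $\mathcal G_{n,-1}$. In round $t$:

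1. If $n\in S_t$ uploads task $j$, set
$$\mathcal G_{n,t}=(1-a_{n,j})\mathcal G_{n,t-1}+a_{n,j}\mathbf g_{n,j},\qquad a_{n,j}=1-e^{-\alpha(u_{n,j}-u_{n,j-1})}.\tag{3}$$
Keep the other caches unchanged.
2. Let $s_{t+1}$ be the largest $s\le\Lambda$ such that
$$\frac1N\sum_n(s-\rho_{n,t})\le v(s),\qquad \gamma\max_n(s-\rho_{n,t})\le1.\tag{4}$$
3. Send the following model to the clients in $S_t$:
$$\mathbf x_{t+1}=\mathbf x_t-(s_{t+1}-s_t)\frac1N\sum_n\mathcal G_{n,t}.\tag{5}$$

Stamps never decrease and $v$ is non-increasing. Hence $s_{t+1}\ge s_t$, and (4) holds on all of $[s_t,s_{t+1}]$. The weight $a_{n,j}$ is set by the clock length of the *previous* task, so it is known before the samples of task $j$ are drawn.

A second form reads all caches at a common clock value. For $0\le y\le\rho_{n,t}$, let

$$\mathcal G_n[y]=e^{-\alpha y}\mathcal G_{n,-1}+\sum_{j\ge0}\pi_{n,j}(y)\mathbf g_{n,j},\qquad \pi_{n,j}(y)=\frac{e^{\alpha\min\{u_{n,j},y\}}-e^{\alpha\min\{u_{n,j-1},y\}}}{e^{\alpha y}}.\tag{6}$$

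This is a convex combination of the initial cache and uploaded gradients. Unrolling (3) gives $\mathcal G_{n,t}=\mathcal G_n[\rho_{n,t}]$. Both forms can be written as $\mathbf x_t=\mathbf x(s_t)$, where

$$\mathbf x(s)=\mathbf x_0-\int_0^s\mathbf h,\qquad \mathbf h(s)=\frac1N\sum_n\mathcal G_n[y_n(s)].\tag{7}$$

The *basic form* uses $y_n(s)=\rho_{n,t}$ on $[s_t,s_{t+1})$. The *aligned form* uses $y_n(s)=(s-1/\alpha)_+$ and $\gamma=\alpha$, so that (4) ensures $y_n(s)\le\rho_{n,t}$.

The design draws on several earlier ideas. Gap-dependent weights appear in [9], [10], and discounting by the age of the model is the idea of ordered momentum [14], [12]. Fixing weights in advance is standard in adaptive experiments [15]. Rule (4) adapts the step-size principle of [16], with an average over clients in place of the largest delay.

### C. Problem Formulation

The schedule is an input over which the algorithm has no control. We seek the number of rounds $T$ that guarantees expected error at most $\varepsilon$ whenever $\bar\tau_T\le A$ and $\hat\tau_T\le D$ almost surely, where $1\le A\le D$. The error is $\|\nabla\mathcal L\|^2$ if $\mu=0$ and $\mathcal L-\mathcal L^*$ if $\mu>0$.

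The output is either $\mathbf x_T$ or $\hat{\mathbf x}=\mathbf x(s)$, where $s\in[0,\Lambda]$ is drawn independently with density proportional to $\omega(s)=e^{\mu s}$.

## III. Convergence Analysis

We use the following assumptions.

**Assumption 1.** Each $\nabla\mathcal L_n$ is $\beta$-Lipschitz, and $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ for some $\mu\in[0,\beta]$.

**Assumption 2.** There is a filtration $(\mathcal F_t)$ such that the initial caches are $\mathcal F_0$-measurable and the mini-batches of tasks starting in round $t$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, these mini-batches are independent, and each gives an unbiased gradient with variance at most $\varsigma^2$.

**Assumption 3.** The schedule is *causal*, i.e., $S_t$ is $\mathcal F_{t+1}$-measurable.

The case $\mu=0$ covers general smooth non-convex losses. For $\mu>0$, Assumption 1 is the PL condition, which follows from [1, Assumption 1], and we write $\kappa=\beta/\mu$. Assumption 3 lets the scheduler inspect even those gradients that have not been uploaded. We call a schedule *oblivious* if it is entirely $\mathcal F_0$-measurable.

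Put $\sigma^2=\varsigma^2/I$ and $H^2=\frac1N\sum_n\mathbb E\|\mathcal G_{n,-1}-\nabla\mathcal L_n(\mathbf x_0)\|^2$. Let $\Delta>0$ satisfy

$$\Delta\ge\mathcal L(\mathbf x_0)-\mathcal L^*+H^2/\beta .$$

With the zero caches of [1], $H$ depends only on the gradients at $\mathbf x_0$. One synchronous warm-up round gives $H\le\sigma$ for any degree of heterogeneity.

Define $\boldsymbol\xi_{n,j}=\mathbf g_{n,j}-\nabla\mathcal L_n(\mathbf x(u_{n,j}))$ and $\mathbf r_{n,-1}=\mathcal G_{n,-1}-\nabla\mathcal L_n(\mathbf x_0)$. Let $\mathbf r(s)$ be $\mathbf h(s)$ with $\mathbf g_{n,j}$ and $\mathcal G_{n,-1}$ replaced by these errors. The tracking error $\mathbf e$ is defined by

$$\mathbf h(s)=\nabla\mathcal L(\mathbf x(s))+\mathbf e(s)+\mathbf r(s).\tag{8}$$

Let $V_k=\int_0^\Lambda\omega v^k$. Set $\chi=0$ if the form is aligned or the schedule is oblivious, and $\chi=1$ otherwise. The next three lemmas hold for both forms and every $T\ge1$, under Assumptions 1–3 and $\alpha\ge16\beta$.

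**Lemma 1.** *On every sample path,*

$$\int_0^{s_T}\omega\|\mathbf e\|^2\le\frac{64\beta^2}{\alpha^2}\int_0^{s_T}\omega\|\mathbf h\|^2.\tag{9}$$

*Proof.* Given in Appendix B. □

**Lemma 2.** *The cached noise satisfies*

$$\mathbb E\int_0^{s_T}\omega\|\mathbf r\|^2\lesssim\frac{H^2}\alpha+\frac{\alpha\sigma^2V_1}N+\chi\alpha^2\sigma^2V_2.\tag{10}$$

*Proof.* Given in Appendix C. □

**Lemma 3.** *On every sample path with $s_T<\Lambda$,*

$$T\lesssim\bar\tau_T\int_0^\Lambda\frac{ds}{v(s)}+\hat\tau_T\gamma\Lambda.\tag{11}$$

*The integral equals $\alpha\Lambda/\theta$ if $\mu=0$ and is at most $\alpha\Lambda+4\alpha/(\mu\theta)$ if $\mu>0$.*

*Proof.* Given in Appendix D. □

Lemma 3 shows when the clock budget has been spent. The first two lemmas bound the error at that time.

**Theorem 1.** *Let Assumptions 1–3 hold, $\alpha\ge16\beta$, and $s_T=\Lambda$ almost surely. If $\mu=0$, then*

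$$\mathbb E\|\nabla\mathcal L(\hat{\mathbf x})\|^2\lesssim\frac\Delta\Lambda+\sigma^2\Big(\frac\theta N+\chi\theta^2\Big).\tag{12}$$

*If $\mu>0$, then*

$$\mathbb E[\mathcal L(\mathbf x_T)-\mathcal L^*]\lesssim e^{-\mu\Lambda}\Delta+\frac{\sigma^2}\mu\Big(\frac\theta N+\chi\theta^2\Big).\tag{13}$$

*If moreover $\mathcal L$ is $\mu$-strongly convex, $\alpha=16\beta\kappa$ and $\mu\Lambda\ge1$, the basic form satisfies*

$$\mathbb E[\mathcal L(\hat{\mathbf x})-\mathcal L^*]\lesssim e^{-\mu\Lambda}\Delta+\frac{\sigma^2}\mu\Big(\frac\theta{\kappa^2N}+\theta^2\Big).\tag{14}$$

*Proof.* Given in Appendix E. □

To compare with [1, Theorem 1], let $\mu>0$, $\bar\tau_T\le A$, $\hat\tau_T\le D$ and $T\ge C\kappa A$. Run the basic form with $\alpha=16\beta$, $\theta=C\kappa A/T$ and $\mu\Lambda=cT/(\kappa A+D)$. Lemma 3 forces $s_T=\Lambda$, so (13) gives

$$\mathbb E[\mathcal L(\mathbf x_T)-\mathcal L^*]\lesssim\Delta\exp\Big(-\frac{cT}{\kappa A+D}\Big)+\frac{\kappa A\varsigma^2}{\mu NIT}+\frac{\kappa^2A^2\varsigma^2}{\mu IT^2}.\tag{15}$$

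All three terms vanish as $T$ grows, and none contains a gradient bound or $\Gamma$. The largest staleness appears only in the exponential term.

**Remark 1.** The controller in [1] uses only channels, latencies and staleness, so its schedule is oblivious when these do not depend on the samples. Theorem 1 also admits controllers that use losses or gradients. The noise terms in (15) suggest that such a controller should keep the mean staleness small, whereas the objective in [1] penalizes its square.

## IV. Round Complexity and Optimality

We first tune the parameters, then explain why the cache rule was changed, and finally prove a lower bound.

### A. Parameter Selection

Let $\nu=\sigma/\sqrt\varepsilon$ if $\mu=0$ and $\nu=\sigma/\sqrt{\mu\varepsilon}$ if $\mu>0$. Let $L_\varepsilon=\log(e+\Delta/\varepsilon)$.

**Theorem 2.** *Let Assumptions 1–3 hold. For each row below there are parameters $\alpha,\theta,\Lambda$, independent of $A$ and $D$, with the following property. If $\bar\tau_T\le A$ and $\hat\tau_T\le D$ almost surely and $T\ge CQ$, the expected error is at most $\varepsilon$.*

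| Global loss | Form | Output | $Q$ |
|---|---|---|---|
| non-convex | basic | $\hat{\mathbf x}$ | $\frac{\beta\Delta}\varepsilon A(1+\chi\nu+\nu^2/N)$ |
| non-convex | aligned | $\hat{\mathbf x}$ | $\frac{\beta\Delta}\varepsilon(D+A\nu^2/N)$ |
| PL | basic | $\mathbf x_T$ | $(\kappa A+D)L_\varepsilon+\kappa A(\chi\nu+\nu^2/N)$ |
| PL | aligned | $\mathbf x_T$ | $\kappa DL_\varepsilon+\kappa A\nu^2/N$ |
| strongly convex | basic | $\hat{\mathbf x}$ | $(\kappa^2A+D)L_\varepsilon+\kappa^2A\nu+A\nu^2/N$ |

*Proof.* Take $\Lambda=C\Delta/\varepsilon$ if $\mu=0$ and $\Lambda=CL_\varepsilon/\mu$ otherwise. In the first four rows, take $\alpha=16\beta$ and $\theta^{-1}=1+C(\chi\nu+\nu^2/N)$. In the last row, take $\alpha=16\beta\kappa$ and $\theta^{-1}=1+C(\nu+\nu^2/(\kappa^2N))$. The right side of (11) is then $\mathcal O(Q)$, so $s_T=\Lambda$ once $T$ exceeds a large enough multiple of $Q$. Theorem 1 gives the claim. □

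The first row needs no condition on $\hat\tau_T$. The leading term $A\varsigma^2/(\mu NI\varepsilon)$ of the last row has the order that [4] proves optimal for fixed participation patterns. Here it holds for all causal schedules and allows non-convex local losses.

### B. The Error Floor of the Original Cache

A sharper analysis of the original algorithm cannot remove the floor of [1, Theorem 1] for causal schedules.

**Proposition 1.** *Let $I=1$, let $\mathcal L_n(x)=\mu x^2/2$ for all $n$ with $\mu>0$, and let $D\ge2$ be an integer. There are a noise distribution of variance $\varsigma^2$ and a causal schedule with $\tau_{n,t}\le D$ for which ASAFL [1] with learning rate $\eta$ satisfies*

$$\liminf_{\eta\to0}\ \limsup_{T\to\infty}\ \mathbb E[\mathcal L(x_T)-\mathcal L^*]\ge\frac{\varsigma^2(D-1)^2}{8\mu D}.$$

*Proof.* Given in Appendix F. □

This floor occurs with identical clients. It grows linearly in $D$ and does not decrease with $N$.

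### C. Optimality and Implementation

An algorithm is *zero-respecting* if it starts at $\mathbf 0$ and obeys two rules. First, every query of a task is supported on coordinates that are nonzero in some gradient computed earlier in that task, or in a task uploaded before it began. Second, the output is supported on coordinates that are nonzero in some gradient of an uploaded task.

The $I$ queries of a task may be adaptive. The class therefore contains ASAFL with local SGD, as well as P-ASAFL with zero initial caches. Define

$$W=A+\min\{D,A\nu\}+A\nu^2/N.\tag{16}$$

**Theorem 3.** *Let $N\ge2$, $I\ge1$, $\varsigma>0$ and $2\le A\le D$. Suppose that either*

1. *$\mu=0$, $\beta\Delta/\varepsilon\ge C$ and $T\le cW\beta\Delta/\varepsilon$, or*
2. *$\mu>0$, $\kappa\ge C$, $\Delta\ge25\varepsilon$ and $T\le cW\kappa$.*

*Then, in a suitable dimension, there are losses, stochastic gradients and a schedule satisfying Assumptions 1–3 with the following properties. The condition on $\Delta$ holds for zero caches. In every round, $\frac1N\sum_n\tau_{n,t}\le A$ and $\max_n\tau_{n,t}\le D$. Every zero-respecting algorithm has expected error above $\varepsilon$ after $T$ rounds.*

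*Proof.* Given in Appendix G. □

**Remark 2.** In the range of Theorem 3, the first two rows of Theorem 2 show that the optimal non-convex complexity of zero-respecting algorithms is $\Theta(W\beta\Delta/\varepsilon)$. In particular, local steps cannot improve it. When $\nu^2=N$ and $D\ge A\sqrt N$, oblivious schedules need $\mathcal O(A\beta\Delta/\varepsilon)$ rounds, while causal schedules can force $\Omega(\sqrt NA\beta\Delta/\varepsilon)$ rounds.

For PL losses, the bounds differ by at most a factor $L_\varepsilon$ and an additive term $DL_\varepsilon$. We do not claim that the lower-order terms for strongly convex losses are optimal.

In the basic form, a client knows $a_{n,j}$ when it starts a task. It can therefore keep its own cache and upload only the increment, as in the memory-saving variants of [1], [4]. The server then stores one aggregate vector and $\mathcal O(N)$ scalars besides the model. The aligned form must also store recent uploads.

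## V. Conclusion

Fixing cache weights in advance and pacing the server by the mean age of its caches removes the error floor of ASAFL, even when the schedule reacts to the sampled gradients. For smooth non-convex losses, the resulting round complexity is optimal among zero-respecting algorithms. The results are theoretical, count rounds rather than wireless latency, and use known problem constants for tuning. Closing the remaining gaps for PL and strongly convex losses is left open.

## Appendix

### A. Two Inequalities for Task Intervals

Fix $T$ and consider only rounds before $T$ and tasks started in them. We drop the client index where possible. Integrals without limits are over $[0,s_T)$.

Task $j$ occupies a clock interval $J_j=[u_j,u_j+\ell_j)$, and the intervals of each client partition $[0,s_T)$. With $\ell_{-1}=0$, we have $a_j=1-e^{-\alpha\ell_{j-1}}\le\alpha\ell_{j-1}$. During task $j$, the stamp is $u_{j-1}$ or $u_j$. Hence (4) gives $\mu\ell_j\le\gamma\ell_j\le1$ and

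$$\frac1N\sum_{n,j}(s-u_j)\mathbf 1_{J_j}(s)\le v(s).\tag{17}$$

Each weight $w\in\{\omega,\omega v,v^{-2}\}$ varies by at most an absolute factor on the closure of $J_j$. Since $\ell_j^2=2\int_{J_j}(s-u_j)\,ds$, (17) gives the first inequality:

$$\sum_{n,j}w(u_j)(\ell_{j-1}^2+\ell_j^2)\lesssim N\int_0^\Lambda wv.\tag{18}$$

For $0\le\varphi\in L^2(\mathbb R)$, let $\mathcal M\varphi(s)=\sup_{r>0}\frac1r\int_{s-r}^s\varphi$. The one-sided Hardy–Littlewood theorem [17] states that $\|\mathcal M\varphi\|_2\le2\|\varphi\|_2$. If $K\ge0$ is integrable and non-decreasing on $(-\infty,s]$, integrating over its level sets gives

$$\int_{-\infty}^sK\varphi\le\mathcal M\varphi(s)\int_{-\infty}^sK.\tag{19}$$

The second inequality states that, for any numbers $b_j\ge0$ indexed by tasks,

$$\int\omega\Big(\frac1N\sum_{n,j}b_j\mathbf 1_{J_j}\Big)^2\lesssim\frac1N\sum_{n,j}\omega(u_j)v(u_j)b_j^2.\tag{20}$$

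To prove it, let $F=\frac1N\sum_{n,j}b_j\mathbf 1_{J_j}$ and $\varphi=F/\sqrt v$, extended by zero. Since $v$ is non-increasing, (17) yields

$$\frac1N\sum_{n,j}\Big(\int_{J_j}\frac Fv\Big)^2=\frac2N\sum_{n,j}\int_{J_j}\frac{\varphi(s)}{\sqrt{v(s)}}\int_{u_j}^s\frac{\varphi(y)}{\sqrt{v(y)}}\,dy\,ds\le2\int\varphi\,\mathcal M\varphi\le4\|\varphi\|_2^2.$$

Also $\|\varphi\|_2^2=\frac1N\sum_{n,j}b_j\int_{J_j}F/v$. The Cauchy–Schwarz inequality therefore gives $\int F^2/v\le\frac4N\sum_{n,j}b_j^2$. Replacing $b_j$ by $b_j\sqrt{\omega(u_j)v(u_j)}$ proves (20).

Both (18) and (20) hold on every sample path, so $b_j$ may be correlated with $J_j$ in any way.

### B. Proof of Lemma 1

Fix $s<s_T$ and put $y_n=y_n(s)$. In both forms, $\frac1N\sum_n(s-y_n)\le1/\alpha$ and $\mu(s-y_n)\le1$.

The noiseless part of $\mathcal G_n[y_n]$ is a convex combination of vectors $\nabla\mathcal L_n(\mathbf x(u))$ with $u\le s$. By (6), its total weight on $u\le y$ is at most $e^{-\alpha(y_n-y)_+}$. Smoothness and $\|\mathbf x(s)-\mathbf x(u)\|\le\int_u^s\|\mathbf h\|$ give

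$$\|\mathbf e(s)\|\le\frac\beta N\sum_n\int_0^se^{-\alpha(y_n-y)_+}\|\mathbf h(y)\|\,dy.$$

Let $\varphi=\sqrt\omega\|\mathbf h\|$ on $[0,s_T)$ and zero elsewhere. Since $e^{\mu(s-y)/2}\le\sqrt e\,e^{\mu(y_n-y)_+/2}$, (19) gives

$$\sqrt{\omega(s)}\|\mathbf e(s)\|\le\frac{\sqrt e\,\beta}N\sum_n\Big(s-y_n+\frac1{\alpha-\mu/2}\Big)\mathcal M\varphi(s)\le\frac{4\beta}\alpha\mathcal M\varphi(s).$$

The last step uses $\mu\le\alpha/16$. Squaring and applying the maximal inequality proves (9). □

### C. Proof of Lemma 2

The event that a client starts a task in round $t$ belongs to $\mathcal F_t$. The values $u_j$ and $a_j$ of that task, and all earlier noises, are $\mathcal F_t$-measurable. We evaluate expected sums over tasks by indexing them by their starting round and conditioning on $\mathcal F_t$. From (18),

$$\sum_{n,j}\omega(u_j)a_j^2\lesssim N\alpha^2V_1,\qquad\sum_{n,j}\omega(u_j)v(u_j)a_j^2\lesssim N\alpha^2V_2.\tag{21}$$

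*1) Basic form, martingale part.* For each client, define $\mathbf r_j=(1-a_j)\mathbf r_{j-1}+a_j\boldsymbol\xi_j$, whether or not task $j$ has been uploaded. Write $\mathbf r=\mathbf Y+\mathbf R$, where

$$\mathbf Y(s)=\frac1N\sum_{n,j}e^{-\alpha(s-u_j)}\mathbf r_j\mathbf 1_{J_j}(s).$$

The process $\mathbf Y$ starts from $\frac1N\sum_n\mathbf r_{n,-1}$ and obeys $\mathbf Y'=-\alpha\mathbf Y$ within rounds. At the start of round $t$, it jumps by $\mathbf Z_t=\frac1N\sum a_j\boldsymbol\xi_j$, summed over the tasks that start then. These jumps have conditional mean zero. Conditional independence and (21) give

$$\mathbb E\sum_{t<T}\omega(s_t)\|\mathbf Z_t\|^2\lesssim\alpha^2\sigma^2V_1/N.\tag{22}$$

Between jumps, $(\omega\|\mathbf Y\|^2)'\le-\alpha\omega\|\mathbf Y\|^2$. Summing over rounds and taking expectations yields

$$\mathbb E\int\omega\|\mathbf Y\|^2\lesssim H^2/\alpha+\alpha\sigma^2V_1/N.\tag{23}$$

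*2) Basic form, remainder.* Let $c_j=1-e^{-\alpha\ell_j}$, so that $a_j=c_{j-1}$. On $J_j$, the noise in the client's cache is $\mathbf r_{j-1}$ or $\mathbf r_j$. Its distance from $e^{-\alpha(s-u_j)}\mathbf r_j$ is therefore at most

$$b_j=a_j\|\boldsymbol\xi_j\|+c_{j-1}\|\mathbf r_{j-1}\|+c_j\|\mathbf r_j\|.$$

Let $w_j=\omega(u_j)v(u_j)$. Since $w_j\le e^{\mu\ell_{j-1}}w_{j-1}$ and $\mu\le\alpha$,

$$w_j\|\mathbf r_j\|^2\le(1-c_{j-1})w_{j-1}\|\mathbf r_{j-1}\|^2+w_j\big(2a_j(1-a_j)\langle\mathbf r_{j-1},\boldsymbol\xi_j\rangle+a_j^2\|\boldsymbol\xi_j\|^2\big).$$

Sum over all tasks, using $c_j\le1$ for the last task of each client. The inner products have mean zero and $w_{-1}\le1/\alpha$. Thus (21) gives

$$\mathbb E\sum_{n,j}c_jw_j\|\mathbf r_j\|^2\lesssim N(H^2/\alpha+\alpha^2\sigma^2V_2).$$

Because $c_j^2\le c_j$ and $w_j\le e\,w_{j-1}$, the same bound holds for $\mathbb E\sum_{n,j}w_jb_j^2$. Now (20) gives

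$$\mathbb E\int\omega\|\mathbf R\|^2\lesssim H^2/\alpha+\alpha^2\sigma^2V_2.\tag{24}$$

Together, (23) and (24) prove (10) with $\chi=1$.

*3) Basic form, oblivious schedule.* Split $\mathbf R$ linearly into the contribution of the initial errors and that of the $\boldsymbol\xi_j$. Step 2 with zero noise bounds the first by $\mathcal O(H^2/\alpha)$.

For the second, condition on $\mathcal F_0$. All coefficients are then fixed, so the terms of different clients are orthogonal. The noise part of each $\mathbf r_j$ has second moment at most $\sigma^2$. On $J_j$, a client's term therefore has second moment $\lesssim\sigma^2(c_{j-1}^2+c_j^2)\le\alpha\sigma^2(\ell_{j-1}+\ell_j)$. By (18), the total contribution is

$$\lesssim\frac{\alpha\sigma^2}{N^2}\sum_{n,j}\omega(u_j)\ell_j(\ell_{j-1}+\ell_j)\lesssim\frac{\alpha\sigma^2V_1}N.$$

*4) Aligned form.* With $y=(s-1/\alpha)_+$,

$$\mathbf r(s)=\frac1N\sum_n\Big(e^{-\alpha y}\mathbf r_{n,-1}+\sum_j\pi_j(y)\boldsymbol\xi_j\Big).$$

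Extend $\mathbf r$ to $[0,\Lambda]$ by this formula. For fixed $s$, the weight $\pi_j(y)$ is known when task $j$ starts. The terms are thus orthogonal, and

$$\mathbb E\|\mathbf r(s)\|^2\le e^{-2\alpha y}H^2+\frac{\sigma^2}{N^2}\mathbb E\sum_{n,j}\pi_j(y)^2.$$

The weight $\pi_j(y)$ vanishes for $y\le u_{j-1}$ and never exceeds $a_je^{-\alpha(y-u_j)_+}$. Since $\ell_{j-1}\le1/\alpha$, we get $\int_0^\Lambda\omega\pi_j^2\,ds\lesssim\omega(u_j)a_j^2/\alpha$. Also $\int_0^\Lambda\omega e^{-2\alpha y}ds\lesssim1/\alpha$. Integrating and using (21) proves (10) with $\chi=0$. □

### D. Proof of Lemma 3

If $s_T<\Lambda$, one of the constraints in (4) is tight in each round $t<T$. Let $T_1$ and $T_2$ count the rounds in which the first and the second constraint are tight.

Suppose task $j$ lasts $k_j$ rounds. Its staleness values are $1,\dots,k_j$, so $\sum_{n,j}k_j^2\le2NT\bar\tau_T$. In each of these rounds, $s_{t+1}-\rho_{n,t}\le\ell_{j-1}+\ell_j$. By the Cauchy–Schwarz inequality and (18) with $w=v^{-2}$,

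$$T_1\le\frac1N\sum_{t,n}\frac{s_{t+1}-\rho_{n,t}}{v(s_{t+1})}\lesssim\frac1N\sum_{n,j}k_j\frac{\ell_{j-1}+\ell_j}{v(u_j)}\lesssim\Big(T\bar\tau_T\int_0^\Lambda\frac{ds}v\Big)^{1/2}.$$

If $\gamma=0$, then $T_2=0$. Otherwise, divide the rounds into consecutive *sweeps*, each ending as soon as every client has uploaded within it. The last sweep may be incomplete. In a sweep of length $k$, some client is silent during the first $k-1$ rounds, so its staleness in the $i$-th round is at least $i$. The squared sweep lengths therefore sum to at most $2T\hat\tau_T$.

Suppose the second constraint is tight in round $t$. Then $s_{t+1}\ge1/\gamma$. After the next two sweeps, every stamp is at least $s_{t+1}$. Any tight round $t'$ after those sweeps thus has $s_{t'+1}\ge s_{t+1}+1/\gamma$. Hence at most $3\gamma\Lambda$ sweeps contain such a round, and the Cauchy–Schwarz inequality gives $T_2\le(6\gamma\Lambda T\hat\tau_T)^{1/2}$.

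Substituting into $T\le T_1+T_2$ proves (11). For $\mu=0$ we have $v=\theta/\alpha$. For $\mu>0$, the bound on the integral follows from $1/v(s)\le\alpha+(\alpha/\theta)e^{-\mu(\Lambda-s)/4}$. □

### E. Proof of Theorem 1

Let $\delta(s)=\mathcal L(\mathbf x(s))-\mathcal L^*$. By (7) and (8), for almost every $s$,

$$\delta'=-\langle\nabla\mathcal L,\mathbf h\rangle\le-\tfrac12\|\nabla\mathcal L\|^2-\tfrac12\|\mathbf h\|^2+\|\mathbf e\|^2+\|\mathbf r\|^2.$$

Multiply by $\omega$ and integrate. Since $64\beta^2/\alpha^2\le1/4$, Lemmas 1 and 2 give

$$\mathbb E\Big[e^{\mu\Lambda}\delta(\Lambda)+\int\omega\big(\tfrac12\|\nabla\mathcal L\|^2-\mu\delta\big)+\frac14\int\omega\|\mathbf h\|^2\Big]\lesssim P,\tag{25}$$

where $P=\Delta+\alpha\sigma^2V_1/N+\chi\alpha^2\sigma^2V_2$. All three terms on the left are nonnegative.

If $\mu=0$, then $V_k=\Lambda(\theta/\alpha)^k$, and the second term gives (12). If $\mu>0$, then $V_k\le2(\theta/\alpha)^ke^{\mu\Lambda}/\mu$ for $k=1,2$, and the first term gives (13).

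For (14), we use a perturbed iterate in the spirit of [23]. Let $\mathbf z=\mathbf x-\mathbf Y/\alpha$ and $U=\frac12\|\mathbf z-\mathbf x^*\|^2$, where $\mathbf x^*$ is the minimizer. Between jumps,

$$\mathbf z'=-\nabla\mathcal L(\mathbf x)-\mathbf e-\mathbf R=-\nabla\mathcal L(\mathbf z)+\mathbf q,\qquad\|\mathbf q\|\le\|\mathbf e\|+\|\mathbf R\|+\tfrac\beta\alpha\|\mathbf Y\|.$$

Strong convexity gives $\langle\nabla\mathcal L(\mathbf z),\mathbf z-\mathbf x^*\rangle\ge\mathcal L(\mathbf z)-\mathcal L^*+\mu U$ and $\mu U\le\mathcal L(\mathbf z)-\mathcal L^*$. Also $\langle\mathbf q,\mathbf z-\mathbf x^*\rangle\le\|\mathbf q\|^2/\mu+\mu U/2$. Therefore

$$(\omega U)'\le-\tfrac12\omega(\mathcal L(\mathbf z)-\mathcal L^*)+\omega\|\mathbf q\|^2/\mu.$$

Initially $\mathbb EU\lesssim\Delta/\mu$. By (22), the mean-zero jumps of $\mathbf z$ add $\mathcal O(\sigma^2V_1/N)$ to $\mathbb E[\omega U]$ in total. By (9) and (23)–(25),

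$$\mathbb E\int\omega\|\mathbf q\|^2\lesssim(\beta/\alpha)^2P+\Delta+\alpha^2\sigma^2V_2.$$

Smoothness gives $\delta\le2(\mathcal L(\mathbf z)-\mathcal L^*)+\beta\|\mathbf Y\|^2/\alpha^2$. Combining these bounds with (23) and $\beta^2/\alpha=\mu/16$ yields

$$\mathbb E\int\omega\delta\lesssim\Delta/\mu+\sigma^2V_1/N+\alpha^2\sigma^2V_2/\mu.$$

Dividing by $\int_0^\Lambda\omega\ge e^{\mu\Lambda}/(2\mu)$ and using $\alpha=16\mu\kappa^2$ proves (14). □

### F. Proof of Proposition 1

Let the additive noise equal $\varsigma\sqrt D$ with probability $1/(D+1)$ and $-\varsigma/\sqrt D$ otherwise. It has mean zero and variance $\varsigma^2$. All clients upload in round $0$. After an upload with positive noise, the client's next task lasts $D$ rounds. Otherwise it lasts one round.

ASAFL keeps each noise value until the next upload. Let $\bar\xi_t$ be the average cached noise. The renewal–reward theorem gives

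$$\frac1T\sum_{t<T}\mathbb E\bar\xi_t\to\frac{\varsigma(D\sqrt D-\sqrt D)/(D+1)}{2D/(D+1)}=\frac{\varsigma(D-1)}{2\sqrt D}=:b.$$

Let $X=\limsup_t(\mathbb Ex_t^2)^{1/2}$, which we may assume finite. Each cached gradient was computed at one of the last $2D$ models. Hence the steps have asymptotic $L^2$ norm at most $\eta B$, where $B=2D\mu X+\varsigma\sqrt D$. It follows that

$$(x_t-x_{t+1})/\eta=\mu x_t+\bar\xi_t+\epsilon_t,\qquad\limsup_t\|\epsilon_t\|_{L^2}\le2D\mu\eta B.$$

The time average of the expected left side tends to zero, so $b\le\mu X+2D\mu\eta B$. Thus $\liminf_{\eta\to0}X\ge b/\mu$. The claim follows because the limit superior of the expected error is $\mu X^2/2$. □

### G. Proof of Theorem 3

We use a zero-chain [18], the rare-event oracle of [19], and an odd–even split across clients [20]. Chains satisfying the PL condition appear in [21], [22], and the serial stochastic PL lower bound is due to [22]. The new element is the schedule in Step 3, which delays precisely the informative tasks.

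*1) The chain.* Let $\psi(y)=3y^2-2y^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Let $\phi(y)=\psi(\frac{1+y}2)$, so that $\phi'(y)=\frac34(1-y^2)_+$. For $k\ge24$ and $\mathbf z\in\mathbb R^k$, put $z_0=1$ and

$$f=\sum_{j=1}^kf^{(j)},\qquad f^{(j)}(\mathbf z)=1-\psi(z_{j-1})\phi(z_j)+\tfrac12(-z_j)_+^2.$$

Then $\min f=0$ and $f(\mathbf 0)\le k$. Moreover,

$$-\partial_jf\ge\psi(z_{j-1})\phi'(z_j)+(-z_j)_+.$$

Suppose some coordinate is below $1/2$, and let $j$ be the first one. Then $\psi(z_{j-1})\ge1/2$, which gives $\|\nabla f\|\ge1/4$. In this case $f\le k+\frac12\|\nabla f\|^2\le17k\|\nabla f\|^2$.

If all coordinates are at least $1/2$, then $-\partial_jf\ge\frac12(1-z_j)_+$. For $y\ge1/2$, we have $1-\psi(y)\le3(1-y)_+^2$ and $1-\phi(y)\le(1-y)_+^2$. Hence $f\le4\sum_j(1-z_j)_+^2\le16\|\nabla f\|^2$. In all cases,

$$f\le17k\|\nabla f\|^2.\tag{26}$$

Client $n$ owns the terms whose index has the parity of $n$. Let $f_n$ be their sum multiplied by $N/N_n\le3$, where $N_n$ counts the clients of that parity. Then $\frac1N\sum_nf_n=f$. Each term is $8$-smooth, and the terms of one client involve disjoint coordinates, so $f_n$ is $24$-smooth. For $\lambda>0$, set

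$$\mathcal L_n(\mathbf x)=\frac{24\lambda^2}\beta f_n\Big(\frac{\beta\mathbf x}{24\lambda}\Big).$$

These losses are $\beta$-smooth, with $\nabla\mathcal L_n=\lambda\nabla f_n$. For zero caches, $H\le3\lambda$, so $\mathcal L(\mathbf 0)-\mathcal L^*+H^2/\beta\le25k\lambda^2/\beta$.

In case 1, take $\lambda^2=64\varepsilon$ and $k=\lfloor\beta\Delta/(25\lambda^2)\rfloor$. In case 2, take $k=\lfloor\kappa/816\rfloor$ and $\lambda^2=\beta\varepsilon/k$. Then (26) gives $\|\nabla\mathcal L\|^2\ge\beta\mathcal L/(408k)\ge2\mu\mathcal L$. The condition on $\Delta$ holds in both cases.

*2) The oracle.* Let $i$ be the largest index of a nonzero coordinate of the query, with $i=0$ at the origin. All coordinates of $\nabla\mathcal L_n$ beyond $i+1$ vanish. Coordinate $i+1$ has magnitude at most $3\lambda$, and it vanishes unless the client owns term $i+1$.

If $i<k$, the oracle multiplies this coordinate by $\zeta/q$, where $\zeta$ is a fresh Bernoulli variable with mean $q=\min\{1,9\lambda^2/\varsigma^2\}$. It is unbiased and has variance at most $\varsigma^2$.

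Attach $I$ such variables to each pair of a client and a round, for use by a task that starts then. Call the task *marked* if one of them equals $1$. This has probability at most $p=9\lambda^2/\sigma^2=\Theta(\nu^{-2})$.

Let the *progress* be the largest index of a nonzero coordinate in any gradient of an uploaded task. A task started at progress $i$ can reveal coordinate $i+1$ only if it is marked and its client owns term $i+1$. That client does not own term $i+2$, so the task reveals nothing further. Progress therefore rises by at most one per round, and only in rounds where a marked task is uploaded.

*3) The schedule.* Group the rounds into *slots* of $A_0=\lfloor A/2\rfloor$ rounds, and the slots into *frames* of $m$ slots, where

$$m=\max\Big\{1,\ \Big\lfloor\frac1{Np}\Big\rfloor,\ \Big\lfloor\min\Big\{\frac D{A_0},\frac1{\sqrt{2p}}\Big\}\Big\rfloor\Big\}.$$

Then $mA_0\gtrsim W$. By default, a task is uploaded at the end of the slot in which it starts. Let $X$ count the marked tasks started in a frame. It is at most a sum of $Nm$ independent indicators, each of mean at most $p$.

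If the maximum is attained by one of its first two entries, use the default schedule. All staleness values are at most $A_0$. The progress per frame is at most $\min\{m,X\}$, whose mean is at most $1$.

Otherwise, *hold* the first $b=\lfloor N/m\rfloor$ marked tasks of each frame, ordered by slot and client index, until the last round of that frame. This schedule is causal. Its largest staleness is at most $mA_0\le D$. Its mean staleness in any round is at most $A_0+bmA_0/N\le A$.

The held tasks arrive in the same round, so the progress in a frame is at most $1+(X-b)_+$. Since $m^2p\le1/2$,

$$\mathbb E(X-b)_+\le\mathbb E\,2^{X-b}\le e^{Nmp}\,2^{1-N/m}\le2(\sqrt e/2)^{N/m}\le2.$$

In every case, the expected progress per frame is at most $3$.

*4) Conclusion.* If $T\le kmA_0/24$, the expected progress after $T$ rounds is at most $3(k/24+1)\le k/4$. By Markov's inequality, the progress is below $k/2$ with probability at least $1/2$.

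On this event, the rescaled output has $z_k=0$, so $\|\nabla f\|\ge1/4$. At least $k/2-1\ge k/4$ terms have $z_{j-1}=0$, so $f\ge k/4$. The expected error is thus at least $\lambda^2/32=2\varepsilon$ in case 1 and at least $3k\lambda^2/\beta=3\varepsilon$ in case 2. Finally, $kmA_0\gtrsim W\beta\Delta/\varepsilon$ in case 1 and $kmA_0\gtrsim W\kappa$ in case 2. □
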